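\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,xspace,amsthm,amssymb,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\PlP}{\ensuremath{\mathcal P}\xspace}
\newcommand{\PlQ}{\ensuremath{\mathcal Q}\xspace}
\newcommand{\PlL}{\ensuremath{\mathcal L}\xspace}
\newcommand{\PlF}{\ensuremath{\mathcal F}\xspace}
\newcommand{\PlG}{\ensuremath{\mathcal G}\xspace}
\newcommand{\etal}{\emph{et al.}\xspace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pen}{pen}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

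\title{The Multi-Round Discrete Voronoi Game on a Line\\ Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V$ be a multiset of $n$ voters in $\Reals^d$. In the discrete Voronoi game two players take turns placing points at unoccupied locations, each voter goes to the owner of the nearest point, and the first player wins if he gets at least $n/2$ voters. De Berg, Kisfaludi-Bak and Mehr solved the game with two moves (one round) in $\Reals^1$ in polynomial time, and they conjectured that the multi-round game is PSPACE-hard.

We prove that the conjecture holds already in $\Reals^1$: if the players place one point per move and the number of rounds is part of the input, then deciding the winner is PSPACE-complete. We also determine the complexity in $\Reals^1$ for every fixed number $m\geq 3$ of moves, when the number of points in each move is part of the input. This problem is $\Sigma_{m-2}^P$-complete, so a third move already makes the game NP-complete. The reductions use coinciding voters, but only polynomially many, and they work for any treatment of equidistant voters. The hardness results extend to every dimension and every $L_p$ norm. Finally, we show that the Voronoi game on unweighted graphs is PSPACE-complete on trees, and even on caterpillars.
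\end{abstract}

\section{Introduction}
The Voronoi game is a model of competitive facility location due to Ahn~\etal~\cite{ahn}. Two players alternately open facilities in a common market, and every customer uses the nearest facility. Ahn~\etal solved the game for customers spread uniformly over a segment or a circle. Much of the later work concerns the one-round game, in which each player opens all facilities at once~\cite{cheong,fekete}. This paper is about what happens when the players can keep reacting to each other.

\mypara{Multi-round discrete Voronoi games.}
Let $V$ be a multiset of $n$ points in $\Reals^d$, called \emph{voters}, and let $k_1,\ldots,k_m\in\{1,\ldots,n\}$, where $m\geq 2$. The voters have rational coordinates and are listed one by one, so multiplicities are given in unary. The \emph{$m$-move game} $\langle V,k_1,\ldots,k_m\rangle$ is played by \PlP, who makes the odd-numbered moves, and \PlQ, who makes the even-numbered ones. Move~$i$ consists of placing $k_i$ points, and no location may be used twice. If $P$ and $Q$ are the final point sets of the two players, then \PlP gets the voters $v$ with $\dist(v,P)\leq \dist(v,Q)$ and \PlQ gets the others. Player \PlP wins if he gets at least $n/2$ voters. We want to decide whether he has a winning strategy.

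For $m=2$ this is the one-round game. The case $m=2k$ and $k_1=\cdots=k_m=1$ is the \emph{$k$-round game}. The requirement that $P$ and $Q$ be disjoint is standard~\cite{nets}. Without it \PlP would win every $k$-round game in $\Reals^1$, by starting at a median and then copying~\PlQ.

\mypara{Previous work.}
Banik~\etal~\cite{banik1} gave an algorithm for the one-round game in $\Reals^1$ with $k_1=k_2$ whose running time is exponential in $k_1$. The 2-round game in $\Reals^1$ can be solved in polynomial time~\cite{banik2}. De Berg, Kisfaludi-Bak and Mehr~\cite{bkm} solved the one-round game in $\Reals^1$ in $O(k_1n^4)$ time and proved that it is $\Sigma_2^P$-hard in $\Reals^2$. They conjectured that optimal play in the multi-round game is PSPACE-hard. More recent work~\cite{bw,maharaj} has stayed with one round. If the voters have weights written in binary, then the one-round game on a path is NP-hard, as shown by Spoerhase and Wirth~\cite{sw}. For explicitly listed voters in $\Reals^1$ we know of no earlier hardness result, for any number of moves.

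Teramoto, Demaine and Uehara~\cite{tdu} introduced the game on graphs, where the players claim vertices and every vertex is a voter. They proved that it is PSPACE-complete on general graphs, and they analyzed large complete trees of a given arity. Kiyomi~\etal~\cite{ksu} solved it on paths, and Gerbner~\etal~\cite{gerbner} bounded the first player's share of a tree. To our knowledge, the complexity on general trees was open.

\mypara{Our results.}
We prove the conjecture of De Berg~\etal in dimension one, where their one-round problem is tractable: the $k$-round game in $\Reals^1$ is PSPACE-complete when $k$ is part of the input (Theorem~\ref{thm:pspace}). We then show how the complexity grows with the number of moves. For every fixed $m\geq 3$, with $k_1,\ldots,k_m$ part of the input, the $m$-move game in $\Reals^1$ is $\Sigma_{m-2}^P$-complete (Theorem~\ref{thm:ph}). Hence the algorithm of~\cite{bkm} cannot be extended by even one move unless $\mathrm{P}=\mathrm{NP}$. Both lower bounds carry over to every dimension and $L_p$ norm, and the first one implies that the game on graphs is PSPACE-complete on caterpillars (Theorem~\ref{thm:other}).

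The planar reduction in~\cite{bkm} joins its gadgets by wires. This approach is not available on a line, because every placed point cuts the board into two parts that no longer interact geometrically. Our gadgets communicate through the order of play instead. When two players alternately take the most valuable of the remaining items, the outcome depends, for every $t$, on the parity of the number of items worth at least $t$. We let each value $t$ stand for an equation, and we let the variables change the worth of nearby items. For a fixed number of moves we use a second mechanism, in which the thresholds from the algorithm of~\cite{bkm} play the role of the equations. Picking items by worth is the classical way to play a sum of switches, and our supply gadgets imitate the tax on moves used in cooling~\cite{bcg}. Sums of abstract games were shown to be PSPACE-complete by Morris~\cite{morris}; we do not use his reduction.

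\section{Upper bounds for \texorpdfstring{$d=1$}{d=1}}\label{sec:upper}
In this section we discretize the game and show that its last two moves can be solved in polynomial time.

\subsection{Notation and basic properties}
After translating and scaling, the voters are integers in $[0,B]$, where $B$ has polynomially many bits. We think of the $K:=k_1+\cdots+k_m$ points as being placed one by one, the $j$-th at \emph{time}~$j$. A choice is \emph{optimal} if it maximizes the number of voters that the player can guarantee. Let $Z_j:=(-1,B+1)\cap 2^{-j}\Ints$. The next lemma is in the spirit of the test-point method for linear real arithmetic~\cite{fr}.

\begin{lemma}\label{lem:grid}
If the first $j-1$ points lie in $Z_{j-1}$, then the player \PlG who places the $j$-th point has an optimal choice in $Z_j$.
\end{lemma}
\begin{proof}
Let $x$ be an optimal choice. Call a point \emph{exterior} if it is not in $[0,B]$. If $x\notin(-1,B+1)$, then \PlG plays a free exterior point of $(-1,B+1)$ on the same side, and continues according to an imagined game in which $x$ was played. Points in $[0,B]$ are copied between the two games unchanged. An exterior point, whether played by the opponent in the real game or by \PlG in the imagined game, is copied to a free exterior point on the same side that is nearer to $[0,B]$. Every voter is then at least as near to \PlG, and at least as far from the opponent, in the real game as in the imagined one. So we may assume $x\in(-1,B+1)$.

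Suppose $x\notin Z_{j-1}$. The reflections $y\mapsto 2v-y$ with $v\in\Ints$ generate a group that permutes the components of $\Reals\setminus 2^{-(j-1)}\Ints$, and only the identity maps a component to itself. Take an increasing bijection of the component containing $x$ that sends $x$ to its midpoint. Transfer it to all images of this component under the group, and extend it by the identity. We obtain an increasing bijection $f:\Reals\to\Reals$ that fixes all points played so far and satisfies $f(2v-y)=2v-f(y)$ for all $v\in\Ints$. For $y<y'$, the comparison of $|y-v|$ with $|y'-v|$ is determined by the comparison of $2v-y$ with $y'$, so it is preserved by $f$. Thus $f$ maps plays bijectively to plays with the same outcome, and $f(x)\in Z_j$ is optimal.
\end{proof}

\subsection{Solving the last two moves}
Let \PlL (the \emph{leader}) and \PlF (the \emph{follower}) be the players who make moves $m-1$ and $m$. The following lemma extends the polynomial-time solvability of the one-round game to positions in which both players already own points. Its proof uses the gains and thresholds of~\cite{banik1,bkm,sw}, and the idea from~\cite{bkm} of pushing a point as far to the right as possible. We need an elementary identity. For a finite multiset $G$ of non-negative integers and $\ell\geq 1$,
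\begin{equation}\label{eq:threshold}
\sum_{g\in G}g-(\text{sum of the $\ell$ largest elements of $G$})
=\max_{\tau\in\Ints_{\geq 0}}\Big(\sum_{g\in G}\min(g,\tau)-\ell\tau\Big),
\end{equation}
where $G$ is padded with zeros if necessary. Indeed, the $\ell$ largest elements sum to at most $\ell\tau+\sum_g\max(g-\tau,0)$, with equality if $\tau$ is the $\ell$-th largest element.

\begin{lemma}\label{lem:lasttwo}
Suppose the first $m-2$ moves have been made, with the $j$-th point in $Z_j$ for each $j$. Then the number of voters that \PlL can guarantee is computable in polynomial time.
\end{lemma}
\begin{proof}
Call the points of the first $m-2$ moves \emph{old}. By Lemma~\ref{lem:grid} we may take the \emph{new} points of \PlL from $Z:=Z_K$. We may also allow fewer than $k_{m-1}$ new points, since an extra point never hurts~\PlL.

The old and new points cut the line into open \emph{gaps}. For a gap $(x,y)$, let $u$ be the number of its voters that \PlL would get if the game stopped now. Let $\alpha$ be the largest number of these that \PlF can take with one point in the gap, and let $\beta:=u-\alpha$. The set taken by a point changes only at the locations $2v-x$ and $2v-y$ with $v\in V$, so $\alpha$ is easy to compute. Two points near the ends of the gap take all $u$ voters, and what they take is the union of what each takes alone. Hence $\alpha\geq\beta$, and a best reply of \PlF collects the $k_m$ largest among the numbers $\alpha,\beta$ of all gaps.

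For $\tau\in\{0,\ldots,n\}$, give the gap the value
\[
c(x,y):=\min(\alpha,\tau)+\min(\beta,\tau)=\min(u,\,\beta+\tau,\,2\tau).
\]
By~\eqref{eq:threshold} it suffices to maximize, for each fixed $\tau$, the sum of the gap values plus the number of voters located at points of \PlL. We then subtract $k_m\tau$ and take the best $\tau$.

A \emph{slot} is a maximal open interval that contains no voter and no old point. Suppose a new point that bounds a gap moves into that gap without leaving its slot. The gap keeps its voters, \PlL gets nearer to them, and \PlF has fewer options. Thus $u$, $\beta$ and $c$ do not decrease.

For $y\in Z\cup\{\pm\infty\}$, consider chains $-\infty=x_0<\cdots<x_t=y$ that contain all old points less than $y$ and at most $j$ new points. The value of a chain is the sum of its gap values plus the number of voters at those of its points that belong to \PlL. Let $D_j(y)$ be the maximum value, or $-\infty$ if there is no such chain. We want $D_{k_{m-1}}(\infty)$.

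The function $D_j$ is non-increasing on each slot. To see this, let $y'<y$ lie in one slot, and in a chain for $y$ replace all points in $[y',y]$ by $y'$. This removes only gaps and points without voters, and at most shrinks one other gap as above. Since the finite values of $D_j$ lie in $\{0,\ldots,n\}$, each slot splits into $O(n)$ \emph{pieces} on which $D_j$ is constant.

We compute these pieces, and the values at voters and old points, for increasing $j$ and from left to right. Let $j':=j-1$ if $y$ is new, and $j':=j$ otherwise. Apart from the voters at $y$ itself, $D_j(y)$ is the maximum of $D_{j'}(x)+c(x,y)$ over all $x<y$ with no old point in $(x,y)$. Within a piece of $D_{j'}$, the rightmost grid point less than $y$ is a best choice for $x$. So only polynomially many $x$ need to be tried, and $D_j(y)$ can be evaluated in polynomial time. The pieces of $D_j$ are then found by binary search in $Z$.
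\end{proof}

By Lemma~\ref{lem:grid}, the game is equivalent to a game of polynomial length in which every move has polynomially many bits. By Lemma~\ref{lem:lasttwo}, only the first $m-2$ moves need a quantifier. This gives the following theorem.

\begin{theorem}\label{thm:upper}
Deciding if \PlP wins $\langle V,k_1,\ldots,k_m\rangle$ in $\Reals^1$ is in PSPACE. For fixed $m\geq 3$ it is in $\Sigma_{m-2}^P$.
\end{theorem}

\section{PSPACE-Hardness for \texorpdfstring{$d=1$}{d=1}}\label{sec:pspace}
We first set up a source problem and a framework, both of which are used again in Section~\ref{sec:ph}. After that we describe and analyze the reduction to the $k$-round game.

\subsection{Two-interval formulas}
A \emph{two-interval formula} $\Phi$ consists of a quantifier prefix over $x_1,\ldots,x_N\in\{0,1\}$, in this order, followed by a system $Ax=\mathbf 1$ with $A\in\{0,1\}^{M\times N}$. In each column of $A$, the rows containing a~1 must form the disjoint union of two, possibly empty, intervals. We write each of these $2N$ intervals as $I=\{a_I+1,\ldots,b_I\}$ with $0\leq a_I\leq b_I\leq M$, and we write $x_I$ for the variable of its column. The left-hand side of equation $t$ is then
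\[
y_t:=\big|\{I: x_I=1 \text{ and } a_I<t\leq b_I\}\big|.
\]

\begin{lemma}\label{lem:source}
Deciding if a two-interval formula is true is PSPACE-hard. For $q$ quantifier blocks, the innermost of which is existential, it is $\Sigma_q^P$-hard if $q$ is odd and $\Pi_q^P$-hard if $q$ is even.
\end{lemma}
\begin{proof}
These statements hold for quantified 3-CNF formulas~\cite{stockmeyer,wrathall}. We transform such a formula, adding only innermost existential variables. For each variable $x$ add a variable $\bar x$ and the equation $x+\bar x=1$. As in the usual reduction to one-in-three satisfiability, replace a clause $\ell_1\vee\ell_2\vee\ell_3$ by
\[
\bar\ell_1+u_1+u_2=1,\qquad \ell_2+u_2+u_3=1,\qquad \bar\ell_3+u_3+u_4=1 .
\]
These equations can be solved for the fresh variables $u_1,\ldots,u_4$ if and only if the clause is true.

Now consider any variable $x$ of the resulting system that has $p\geq 2$ occurrences. Put $x^{(1)}:=x$, and add variables $x^{(2)},\ldots,x^{(2p-1)}$ and the equations $x^{(j)}+x^{(j+1)}=1$, in consecutive rows. Use $x^{(1)},x^{(3)},\ldots,x^{(2p-1)}$ for the $p$ occurrences. Afterwards each variable occurs in at most two consecutive rows and at most one other row.
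\end{proof}

We view $\Phi$ as a game in which an existential and a universal player set the variables in order.

\subsection{Sites, cells, and tiers}\label{sec:frame}
A \emph{cluster} is a group of coinciding voters. Our instances have large clusters at the $S$ \emph{sites} $10,20,\ldots,10S$. All other voters are \emph{light}. They have integer positions in the \emph{cells}, which are the open intervals between consecutive sites, and each has a unique nearest site. A player who occupies that site \emph{holds} the voter. A site is \emph{bare} if it is not the nearest site of any light voter. A cell is \emph{standard} if all its voters are at distance~1 from its center.

A player \emph{secures} a voter if, at the end of the game, that player is strictly nearer to it than the opponent. Occupying a cluster secures it. A point that is not a site \emph{enters} a cell if it is at least as near to some voter of the cell as that voter's nearest site.

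\begin{observation}\label{obs:cells}
Suppose all sites are occupied.
\begin{enumerate}[label=(\roman*),nosep]
\item Every other point enters at most one cell.
\item In a cell that the opponent never enters, \PlG secures the voters that \PlG holds, and also the voters that are nearer to a point of \PlG than to any site. If the cell is standard, \PlG thus secures all its voters by occupying the center.
\end{enumerate}
\end{observation}

The sites are partitioned into a sequence of \emph{tiers}, whose order is unrelated to the order on the line. The sites in the last tier have \emph{rank}~1, those in the tier before it have rank~2, and so on. We \emph{schedule} the tiers in order at the times $1,\ldots,S$, giving each tier as many consecutive times as it has sites. Both players will have a turn after time~$S$.

A \emph{coloring} assigns every site to a player. It is \emph{balanced} if each player has as many sites as turns up to time $S$. It is \emph{regular} if, in every tier, each player has as many sites as turns among the times of that tier. A player's total rank is the same in all regular colorings. The \emph{endgame} of a balanced coloring is the game from time $S+1$ on, starting with the sites occupied according to the coloring.

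A player is \emph{greedy} if, at each turn up to time $S$, that player occupies a free site of maximum rank. The next lemma makes no assumption about the opponent.

\begin{lemma}\label{lem:greedy}
Let \PlG be greedy. At the first turn of \PlG after time $S$, one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item Some site is free. By taking it, \PlG obtains more sites and a larger total rank than in a regular coloring.
\item The position can arise in the endgame of a balanced coloring in which \PlG has a larger total rank than in a regular coloring.
\item The position can arise in the endgame of a regular coloring. Moreover, whenever \PlG played at the $i$-th time of a tier, all earlier tiers were full, at most $i-1$ sites of that tier were occupied, and \PlG took a site of that tier.
\end{enumerate}
\end{lemma}
\begin{proof}
Only $j-1$ points are present just before time $j$. So at each turn up to time $S$, player \PlG gets a site whose rank is at least that of the scheduled tier. This gives (a) if a site remains free.

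Otherwise the opponent owns all sites that \PlG does not own, and the coloring is balanced. The remaining points on the board belong to the opponent. Their number equals the number of times since time $S$, and all of those were turns of the opponent. Hence the position can arise in the endgame. If \PlG ever exceeded the scheduled rank, we have (b). If not, the coloring is regular, and at each turn of \PlG the earlier tiers were full. At the $i$-th time of a tier, this accounts for all but $i-1$ of the points placed so far, which gives (c).
\end{proof}

\subsection{The construction}
Let $\Phi$ be a two-interval formula. Player \PlQ will act as its existential player. Put $r:=2N+1$ and $\Delta:=3M$. The construction uses four more integers $H,\zeta,T,W$, which we fix in Section~\ref{sec:opening}. For now we only need that $T$ is even and $T\geq 2\Delta$. The following gadgets are placed side by side, with a bare site at the right end. Cells that are not mentioned are empty.

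\begin{description}
\item[Variable gadgets.] A variable $x_i$ with intervals $I,I'$ gets three consecutive sites $h_I,s_i,h_{I'}$ and three bare sites $\bar h_I,\bar s_i,\bar h_{I'}$. The cell between $s_i$ and $h_I$ is the \emph{link} of $I$. It is standard, with clusters of $T/2$ and $T/2+3|I|$ voters. The link of $I'$ is defined in the same way. We call the $4N$ sites $h_I,\bar h_I$ \emph{switches}.
\item[Supply gadgets.] A supply site $s$ has one cluster at $s+4$. The cluster has $T$ voters if $s$ is scheduled at a turn of \PlP, and $T+\Delta$ voters otherwise.
\item[The trap.] One site $z$ has $T/2$ voters at $z+1$ and $3T/2$ voters at $z+3$. This cell is the \emph{trap}. It makes the last move valuable, which compensates \PlQ for moving second.
\end{description}
Every cell except the trap is standard and has at most $T+\Delta$ voters. The tiers are, in order:
\begin{enumerate}[nosep]
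\item the tier $\{z\}$;
\item the tiers $\{s_i,\bar s_i\}$ for $i=1,\ldots,N$, starting at a turn of \PlQ if $x_i$ is existential and at a turn of \PlP otherwise;
\item one tier containing all switches, starting at a turn of \PlQ;
\item a singleton tier for each supply site.
\end{enumerate}
To make a tier start with the right player, we insert a singleton tier with a new bare site before it if necessary. If there are $S_0$ sites other than supply sites, then we use $S_0+4r$ supply sites. Thus $S$ is even, and in a balanced coloring each player has at least $2r$ supply sites. The game has $k:=S/2+r$ rounds.

The \emph{mass} $\mu(s)$ of a site is the number of voters whose nearest site is $s$, including those at $s$. We choose the clusters at the sites such that
\[
\mu(z)=W+2T+\zeta,\qquad \mu(s)=W+H\cdot\rk(s)+\off(s)\quad\text{for } s\neq z .
\]
Here $\off(h_I):=3b_I$, $\off(\bar h_I):=3a_I$ and $\off(s_i):=\sum_t A_{t,i}$, and all other offsets are zero.

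\subsection{The endgame}
Fix a balanced coloring $\sigma$. Let $\mu_{\PlP}$ and $\mu_{\PlQ}$ be the total masses of the sites of the two players, so that $n=\mu_{\PlP}+\mu_{\PlQ}$. A link is \emph{exposed} if \PlP owns both its ends. Let $\lambda$ be the sum of $|I|$ over the exposed links, and define
\[
\val(\sigma):=\mu_{\PlP}-T+r\Delta-3\lambda .
\]
We say that \PlQ \emph{limits} \PlP to $\gamma$ if she secures at least $n-\gamma$ voters.

\begin{lemma}\label{lem:endgame}
The following holds in the endgame of a balanced coloring $\sigma$.
\begin{enumerate}[label=(\roman*),nosep]
\item If \PlP owns $z$, he can secure $\mu_{\PlP}-T-r\Delta$ voters. If $\sigma$ is regular, he can secure $\val(\sigma)$ voters.
\item If \PlP owns $z$, then \PlQ can limit him to $\val(\sigma)$.
\item If \PlQ owns $z$, then she can limit \PlP to $\mu_{\PlP}+T/2+r\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
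Each player has $r$ points left, and \PlQ places the last one. We count gains and losses relative to $\mu_{\PlP}$ and $\mu_{\PlQ}$, using Observation~\ref{obs:cells}.

(i) At each turn \PlP occupies a free supply cluster held by \PlQ. This is possible since she holds at least $2r$ of them. He gains at least $rT$ voters. As \PlQ enters at most $r$ cells, he loses at most $2T+(r-1)(T+\Delta)$ voters. This proves the first claim.

If $\sigma$ is regular, then \PlP owns $z$ and gains $r(T+\Delta)$. He holds $2T$ voters in the trap, $T+3|I|$ in an exposed link, and at most $T$ in any other cell. So he loses at most $(r+1)T+3\lambda$, which proves the second claim.

(ii) Player \PlQ lists $r$ \emph{target} cells: first the exposed links, of which there are at most $r-1$, and then supply cells whose cluster is held by \PlP. At her $i$-th turn she occupies the center of the $i$-th target. If the center is taken, then either she already owns it or \PlP has entered the target, and she plays anywhere. There is one exception. If \PlP has not entered the trap by her last turn, she occupies $z+1$ instead of the last target, and thereby secures the entire trap.

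We credit \PlQ with the gains from the targets she visits, and we charge her $T+\Delta$ for each cell, other than the trap, that \PlP enters. If \PlP does not enter the trap, her net gain is at least $(r-1)T+3\lambda+2T-r(T+\Delta)$. If he does, it is at least $rT+3\lambda-(r-1)(T+\Delta)$. Both numbers are at least $T-r\Delta+3\lambda$.

(iii) Player \PlQ visits the same kind of targets, with a different exception at her last turn. Suppose $e$ points of \PlP have entered the trap by then. There are four cases.
\begin{itemize}[nosep]
\item If $e=0$, her net gain is at least $rT-r(T+\Delta)$.
\item If $e\geq 2$, it is at least $rT-(r-2)(T+\Delta)-2T$.
\item If $e=1$ and the point is $z+3$, then she keeps the cluster at $z+1$. Her net gain is at least $rT-(r-1)(T+\Delta)-3T/2$.
\item If $e=1$ and the point is not $z+3$, then she occupies $z+3$ instead of the last target. Her net gain is at least $(r-1)T-(r-1)(T+\Delta)-T/2$.
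\end{itemize}
All four numbers are at least $-T/2-r\Delta$.
\end{proof}

\subsection{The opening}\label{sec:opening}
A coloring defines an assignment $x$, where $x_i=1$ if and only if \PlQ owns $s_i$. Define the \emph{worth} of the switch $\bar h_I$ to be $a_I$. Define the worth of $h_I$ to be $b_I$ if $x_I=1$, and $a_I$ if $x_I=0$.

Suppose \PlP owns $h_I$. It adds $3b_I$ to $\val(\sigma)$ through its offset. If $x_I=0$, it also exposes a link and so subtracts $3(b_I-a_I)$. In both cases the effect is three times its worth. Furthermore, the offsets of the sites $s_i$ owned by \PlQ add up to $\sum_t y_t$. Hence, for regular $\sigma$,
\begin{equation}\label{eq:val}
\val(\sigma)=\gamma_0+3w_{\PlP}-\sum_{t=1}^M y_t ,
\end{equation}
where $w_{\PlP}$ is the total worth of the switches of \PlP, and $\gamma_0$ does not depend on $\sigma$.

Let $w_1\geq w_2\geq\cdots\geq w_{4N}$ be the worths. For $1\leq t\leq M$, exactly $2|\{I:a_I\geq t\}|+y_t$ switches have worth at least $t$. Summing over $t$ gives
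\[
w_{\mathrm{even}}:=w_2+w_4+\cdots+w_{4N}=\sum_I a_I+\sum_{t=1}^M\lfloor y_t/2\rfloor .
\]
With $\gamma_1:=\gamma_0+3\sum_I a_I-M$, we can therefore rewrite~\eqref{eq:val} as
\begin{equation}\label{eq:pen}
\val(\sigma)=\gamma_1+3(w_{\PlP}-w_{\mathrm{even}})+\pen(x),
\qquad \pen(x):=\sum_{t=1}^M\big(3\lfloor y_t/2\rfloor-y_t+1\big).
\end{equation}
The $t$-th term of $\pen(x)$ equals $\lfloor y_t/2\rfloor$ for odd $y_t$ and $y_t/2+1$ for even $y_t$. Thus $\pen(x)=0$ if $Ax=\mathbf 1$, and $\pen(x)\geq 1$ otherwise.

\mypara{Choosing the parameters.}
Let $E:=\sum_s\off(s)+2r\Delta$ and $H:=E+M+1$. Let $\rho(\sigma)$ be the total rank of \PlP minus that of \PlQ, not counting $z$. Suppose $\sigma$ is balanced and \PlP owns $z$. Then $\mu_{\PlP}-\mu_{\PlQ}$ equals $2T+\zeta+H\rho(\sigma)$ plus a signed sum of offsets. Each of the bounds $\gamma$ in Lemma~\ref{lem:endgame}(i),(ii) is within $r\Delta$ of $\mu_{\PlP}-T$, and so
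\begin{equation}\label{eq:lead}
\big|(2\gamma-n)-(\zeta+H\rho(\sigma))\big|\leq E .
\end{equation}
The same calculation shows that $2\gamma_1-n$ equals $\zeta$ plus an integer that does not depend on $\zeta$, $T$ or $W$. We choose $\zeta$ such that
\[
\gamma_1=(n-1)/2 .
\]
Finally, let $T$ be the smallest even integer greater than $|\zeta|+HS^2+E$, and let $W:=4ST$. Every site now carries at least $W-2T$ voters and has mass at most $W+3T$. All parameters are polynomial in $N+M$, so $V$ can be listed in polynomial time.

\begin{lemma}\label{lem:correct}
If $\Phi$ is true, \PlQ can secure more than $n/2$ voters. If $\Phi$ is false, \PlP can do so.
\end{lemma}
\begin{proof}
Let $\PlG:=\PlQ$ if $\Phi$ is true and $\PlG:=\PlP$ otherwise. Player \PlG plays greedily, with two further rules. When choosing between $s_i$ and $\bar s_i$ for one of \PlG's own variables, \PlG follows a winning strategy for $\Phi$. When choosing a switch, \PlG takes a free one of maximum worth. In both situations the earlier tiers are full, so the values needed for the choice are known. We go through the cases of Lemma~\ref{lem:greedy}.

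In case (a), \PlG obtains $S/2+1$ sites. They carry at least $(S/2+1)(W-2T)>S(W+3T)/2\geq n/2$ voters.

In case (b), let $\sigma$ be the coloring, and suppose first that \PlQ owns $z$. Then $\PlG=\PlQ$, because a greedy \PlP starts at $z$. By Lemma~\ref{lem:endgame}(iii) she limits \PlP to a number $\gamma$ with
\[
2\gamma-n=\mu_{\PlP}-\mu_{\PlQ}+T+2r\Delta\leq -T-\zeta+HS^2+E<0 .
\]
Now suppose that \PlP owns $z$. Let $\rho_0$ be the common value of $\rho$ on regular colorings. There is a regular coloring with $x=0$ and $w_{\PlP}=w_{\mathrm{even}}$, and it has $2\val-n=2M-1$. Hence~\eqref{eq:lead} gives $|\zeta+H\rho_0|\leq E+2M$. The value $\rho(\sigma)$ differs from $\rho_0$ by at least~2 in favor of \PlG. By~\eqref{eq:lead} and Lemma~\ref{lem:endgame}(i),(ii), player \PlG secures at least $(n+2H-2E-2M)/2>n/2$ voters.

In case (c), the coloring $\sigma$ is regular. The tier of each variable of \PlG was untouched when \PlG played in it, and the opponent ended up with the other site. So $x$ results from the winning strategy for $\Phi$.

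If $\PlG=\PlQ$, then $\pen(x)=0$. At most $2i-2$ switches were occupied when she took her $i$-th switch, so its worth is at least $w_{2i-1}$. Therefore $w_{\PlP}\leq w_{\mathrm{even}}$, and~\eqref{eq:pen} gives $\val(\sigma)\leq (n-1)/2$. If $\PlG=\PlP$, then $\pen(x)\geq 1$, and his $i$-th switch has worth at least $w_{2i}$. Therefore $\val(\sigma)\geq (n+1)/2$. In both cases Lemma~\ref{lem:endgame} completes the proof.
\end{proof}

Combining Lemmas~\ref{lem:source} and~\ref{lem:correct} with Theorem~\ref{thm:upper}, we obtain our main result.

\begin{theorem}\label{thm:pspace}
Given a multiset $V$ of voters in $\Reals^1$ and a number $k\leq |V|$, it is PSPACE-complete to decide if \PlP wins the $k$-round discrete Voronoi game. Hardness holds for voters in $\{1,\ldots,20k\}$ and for any treatment of equidistant voters.
\end{theorem}

Finding optimal moves is PSPACE-hard as well (under Turing reductions), since playing optimally for both sides reveals the winner.

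\section{\texorpdfstring{$\Sigma_{m-2}^P$}{Sigma(m-2)}-Hardness for \texorpdfstring{$m$}{m} moves}\label{sec:ph}
With a fixed number of moves the players cannot pick switches alternately. Instead, we let the leader choose the threshold $\tau$ in~\eqref{eq:threshold}, and we let this threshold test the sum of the first $\tau$ equations.

Fix $m\geq 3$, and let $\Phi$ be a two-interval formula with non-empty blocks $X_1,\ldots,X_{m-2}$, the last of which is existential. Block $X_j$ will be set in move $j$. Hence the follower \PlF acts as the existential player, and the leader \PlL as the universal player.

We use the framework of Section~\ref{sec:frame} with new gadgets and parameters. Light voters come in \emph{units} of $M+1$ voters. Let $r:=2N+1$, and let $\theta_1,\ldots,\theta_r$ consist of the $2N$ numbers $a_I$ and the number $M$. All cells are standard.

\begin{description}
\item[Variable gadgets.] A variable $x_i$ with intervals $I,I'$ gets consecutive sites $h_I,s_i,h_{I'}$ and a bare site $\bar s_i$. The link of $I$ has $a_I$ units on the side of $h_I$ and $|I|$ units on the side of $s_i$, and likewise for $I'$.
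\item[The selector.] There are $2r+1$ consecutive sites, called \emph{walls}, which enclose $r$ \emph{single} cells and $r$ \emph{double} cells. The $j$-th single cell has one cluster of $M+\theta_j$ units. A double cell has two clusters of $M$ units each.
\item[Balancing sites.] There is a bare site $z$, and a non-empty set of bare \emph{ballast} sites.
\end{description}

The first tier is $\{z\}$. Each block $X_j$ has the tier $\{s_i,\bar s_i:x_i\in X_j\}$. The first half of its times ends move $j$, and the second half begins move $j+1$. There are three more tiers, each scheduled within one move: the ballast in move~2, the walls in move $m-2$, and the sites $h_I$ in move $m-1$. After all tiers, move $m-1$ has $r$ further points, and move $m$ has $r$ points. This defines $k_1,\ldots,k_m$. The ranks do not depend on the number of ballast sites. We take the smallest number for which, in regular colorings, \PlQ has a larger total rank than \PlP.

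In this section $x_i=1$ means that \PlL owns $s_i$. In a regular coloring \PlF owns all walls and \PlL owns all $h_I$. So in the link of $I$ the leader holds $g_I$ units, where $g_I=b_I$ if $x_I=1$ and $g_I=a_I$ otherwise. Define
\[
C:=rM+\sum_{j=1}^r\theta_j,\qquad Y(\tau):=\sum_{t=1}^{\tau}(y_t-1),\qquad Y^*:=\max_{0\leq\tau\leq M}Y(\tau).
\]

\begin{lemma}\label{lem:selector}
In the endgame of a regular coloring, \PlL can secure $C+Y^*$ units of light voters, and \PlF can secure all but $C+Y^*$ units.
\end{lemma}
\begin{proof}
For an integer $\tau\geq 0$, let
\[
\Psi(\tau):=rM+\sum_j\max(\theta_j,\tau)+\sum_I\min(g_I,\tau)-r\tau .
\]
Since $\max(\theta_j,\tau)-\tau=\theta_j-\min(\theta_j,\tau)$, we have
\[
\Psi(\tau)=C+\sum_I\big(\min(g_I,\tau)-\min(a_I,\tau)\big)-\min(M,\tau)=C+Y(\min(\tau,M)).
\]

For the first claim, let $\tau\leq M$ maximize $Y$. For each $j$, the leader occupies the cluster of the $j$-th single cell if $\theta_j>\tau$, and one cluster of the $j$-th double cell otherwise. This secures $rM+\sum_{j:\theta_j>\tau}\theta_j$ units. In addition, \PlL is now strictly nearest to $M$ more units in each of these double cells, and to $g_I$ units in the link of $I$. The follower enters at most $r$ cells. By~\eqref{eq:threshold}, the leader keeps at least $\sum_{j:\theta_j\leq\tau}\tau+\sum_I\min(g_I,\tau)-r\tau$ of the additional units. The total is at least $\Psi(\tau)=C+Y^*$.

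For the second claim, consider any $r$ points of \PlL. We define two kinds of \emph{prizes}. Each unoccupied cluster in a selector cell entered by \PlL is a prize, which \PlF can secure by occupying it. In each link not entered by \PlL, the $g_I$ units held by \PlL form a prize, which \PlF can secure from the center. The follower takes the $r$ largest prizes. Let $\tau$ be the size of the $r$-th largest, or zero if there are fewer than $r$. The remaining prizes then have total size $\sum_g\min(g,\tau)-r\tau$, where the sum is over all prizes.

So the number of units not secured by \PlF is at most $-r\tau$ plus the following contributions.
\begin{itemize}[nosep]
\item A link contributes at most $M$ if it is entered by \PlL, and $\min(g_I,\tau)$ otherwise.
\item The $j$-th single cell, if entered, contributes at most $M+\theta_j$.
\item A double cell contributes at most $M+\tau$ if one point enters it, and at most $2M$ if several points do.
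\end{itemize}
Each of the $r$ points of \PlL enters at most one cell. If $J$ is the index set of the entered single cells, the entered cells thus contribute at most
\[
rM+\sum_{j\in J}\theta_j+(r-|J|)\tau\leq rM+\sum_j\max(\theta_j,\tau).
\]
The total is at most $\Psi(\tau)\leq C+Y^*$.
\end{proof}

We now use the clusters at the sites to subtract the average of $Y$ from its maximum. Let $\off(s_i):=\sum_t(M+1-t)A_{t,i}$, and let all other offsets be zero. Then
\[
\sum_{i:x_i=1}\off(s_i)=\sum_{\tau=0}^M Y(\tau)+\frac{M(M+1)}{2}.
\]
Put $c:=(M+1)C-M(M+1)/2$. Let $n'$ be the number of light voters, let $E:=n'+\sum_s\off(s)+|c|+1$, and let $W:=3E$. We place $W\cdot\rk(s)-\off(s)$ voters at each site $s\neq z$, and $n_z$ voters at $z$.

For a player \PlG, let $\Lambda_{\PlG}$ be $W$ times the total rank of \PlG's sites other than $z$ in a regular coloring, plus $n_z$ if $\PlG=\PlP$. By Lemma~\ref{lem:selector}, optimal play in the endgame of a regular coloring gives the leader
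\begin{equation}\label{eq:leader}
\Lambda_{\PlL}+c+\sum_{\tau=0}^M\big(Y^*-Y(\tau)\big)
\end{equation}
voters in total. The sum is a non-negative integer, and it vanishes if and only if $Y$ is constant. Since $Y(0)=0$, this happens if and only if $Ax=\mathbf 1$.

We have $n=\Lambda_{\PlL}+\Lambda_{\PlF}+e$ with $e:=n'-\sum_s\off(s)$. Choose $n_z$ such that $\Lambda_{\PlL}-\Lambda_{\PlF}=e-2c-1$. Then
\[
\Lambda_{\PlL}+c=(n-1)/2\qquad\text{and}\qquad |\Lambda_{\PlP}-\Lambda_{\PlQ}|\leq 2E .
\]
By the choice of the ballast, $n_z\geq W(\rk(z)+1)-2E\geq W\cdot\rk(z)$. All numbers are again polynomial in $N+M$.

\begin{lemma}\label{lem:correct2}
If $\Phi$ is true, \PlF can secure more than $n/2$ voters. If $\Phi$ is false, \PlL can do so.
\end{lemma}
\begin{proof}
Let \PlG be the player named in the statement. Player \PlG plays greedily. On finding the tier of one of \PlG's own blocks untouched at its first time, \PlG takes one of $s_i,\bar s_i$ for each variable of the block, following a winning strategy for $\Phi$.

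In cases (a) and (b) of Lemma~\ref{lem:greedy}, \PlG obtains a larger total rank than in a regular coloring. A greedy \PlP owns $z$, and $n_z\geq W\cdot\rk(z)$. So the sites of \PlG carry at least $\Lambda_{\PlG}+W-E=\Lambda_{\PlG}+2E$ voters, whereas $n/2\leq\Lambda_{\PlG}+3E/2$.

In case (c), the coloring is regular and $x$ results from the winning strategy for $\Phi$. Hence~\eqref{eq:leader} equals $(n-1)/2$ if $\PlG=\PlF$, and it is at least $(n+1)/2$ if $\PlG=\PlL$. Lemma~\ref{lem:selector} completes the proof.
\end{proof}

For odd $m$ we have $\PlP=\PlF$, so \PlP wins if and only if $\Phi$ is true. For even $m$ we have $\PlP=\PlL$, so he wins if and only if $\Phi$ is false. In both cases Lemma~\ref{lem:source} gives $\Sigma_{m-2}^P$-hardness, which matches Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:ph}
Let $m\geq 3$ be fixed. Given a multiset $V$ of voters in $\Reals^1$ and numbers $k_1,\ldots,k_m$, it is $\Sigma_{m-2}^P$-complete to decide if \PlP wins $\langle V,k_1,\ldots,k_m\rangle$. Hardness holds for polynomially bounded integer coordinates and for any treatment of equidistant voters.
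\end{theorem}

\section{Hardness for \texorpdfstring{$d\geq 2$}{d>1} and for trees}
Apart from moves that may be made anywhere, the winning strategies above use only integer points of $[10,10S]$. The only geometric fact they need about the opponent's points is Observation~\ref{obs:cells}(i). Hence Lemmas~\ref{lem:correct} and~\ref{lem:correct2} hold in every metric space that contains these integer points isometrically and satisfies Observation~\ref{obs:cells}(i).

Suppose a point $p$ of such a space enters two cells, as witnessed by voters $u<v$. Let $s$ be a site between them. Then
\begin{equation}\label{eq:between}
\dist(u,p)\leq s-u\qquad\text{and}\qquad \dist(p,v)\leq v-s .
\end{equation}
It suffices to show that~\eqref{eq:between} forces $p=s$, since sites do not enter cells. In a tree this follows from the uniqueness of paths. In $\Reals^d$ we map each integer $i$ to $i\vec e$, where $\vec e$ is an extreme point of the unit ball. We can take $\vec e=(1,\ldots,1)$ for $L_\infty$ and $\vec e=(1,0,\ldots,0)$ for the other $L_p$ norms. By~\eqref{eq:between}, the vectors $(p-u\vec e)/(s-u)$ and $(v\vec e-p)/(v-s)$ lie in the unit ball, and $\vec e$ is a proper convex combination of them. So both equal $\vec e$, and $p=s\vec e$.

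In the game on an unweighted graph~\cite{tdu}, the players alternately claim unclaimed vertices for $k$ rounds, and each vertex counts as one voter. Given the instance of Section~\ref{sec:pspace}, take the path on the vertices $10,11,\ldots,10S$. For each voter, attach $b:=2k+10S+1$ leaves to the vertex at which it is located. The result is a caterpillar with at most $bn+10S$ vertices.

By the discussion above, the winner in Lemma~\ref{lem:correct} can secure at least $(n+1)/2$ of the original voters when the game is played on this tree. An unclaimed leaf is strictly nearer to a player whenever its neighbor is, and the opponent claims at most $k$ leaves. So the winner secures at least
\[
b(n+1)/2-k>(bn+10S)/2
\]
vertices, which is a strict majority. The game on a graph is in PSPACE, as its length is at most the number of vertices. We have proved the following theorem.

\begin{theorem}\label{thm:other}
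The hardness statements of Theorems~\ref{thm:pspace} and~\ref{thm:ph} hold in $\Reals^d$ with the $L_p$ norm, for all $d\geq 1$ and $1\leq p\leq\infty$. The Voronoi game on unweighted graphs, with the number of rounds part of the input, is PSPACE-complete on caterpillars.
\end{theorem}

\section{Concluding remarks}
Together with the algorithm of~\cite{bkm}, our results classify the discrete Voronoi game on a line by its number of moves. Two moves can be solved in polynomial time, each further move adds one level of the polynomial hierarchy, and unboundedly many moves give PSPACE-completeness even with one point per move.

Our upper bounds concern only $d=1$. It is remarked in~\cite{bkm} that the algebraic method places the multi-round game in PSPACE. We did not rely on this remark, because the number of real quantifier alternations in that method grows with the number of rounds.

Like the planar reduction in~\cite{bkm}, our reductions on the line need coinciding voters, since a player must be able to secure many voters with one point. We do not know if the game in $\Reals^1$ remains hard when all voters are distinct. Our instances can also be decided by a single voter. It is therefore open whether the value of the $k$-round game on a line can be approximated within $\varepsilon n$ in polynomial time, for every fixed $\varepsilon>0$.

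\end{document}
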